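# Exact conditions on the weights of a CQ–extragradient algorithm for split variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lohawech, Kaewcharoen and Farajzadeh combined the averaged CQ algorithm with the extragradient method of Nadezhkina and Takahashi, using two sequences of weights $\{\mu_n\},\{\alpha_n\}\subset(0,1)$. We determine all pairs of weights for which this algorithm converges weakly to a solution of every consistent problem in Hilbert spaces, for all step sizes in compact subintervals of the usual ranges. The condition on $\{\alpha_n\}$ is strictly stronger than the classical condition $\sum\alpha_n(1-\alpha_n)=\infty$. In particular, whenever $\alpha_n\to0$, however slowly, there are a problem in $\ell^2$ and step sizes taking two values for which the iterates have no weak limit. As applications, we obtain the exact conditions for the Takahashi–Toyoda and Nadezhkina–Takahashi methods. We also show that the classical condition does suffice in finite dimensions if $\sum(1-\mu_n)=\infty$, and for smooth split convex minimization if both weights stay away from $1$.

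**MSC:** 47H09; 47J25; 58E35

**Keywords:** Split variational inequality problems; Extragradient methods; CQ algorithms; Krasnoselskii–Mann iteration

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\to H$. The variational inequality problem asks for a point $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C. \tag{1.1}$$

Its solution set is written $\mathrm{VI}(C,f)$. One often wants a solution that is also a fixed point of a nonexpansive mapping $S:C\to C$. The basic method for the fixed point problem alone is the Krasnoselskii–Mann iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sx_n$. By the results of Groetsch [10] and Reich [18], it converges weakly to a fixed point, when one exists, provided that

$$\sum_{n=1}^\infty\alpha_n(1-\alpha_n)=\infty. \tag{1.2}$$

To find a point of $\mathrm{VI}(C,f)\cap\mathrm{Fix}(S)$ when $f$ is inverse strongly monotone, Takahashi and Toyoda [19] inserted a projection step:

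$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nf(x_n)). \tag{1.3}$$

For monotone and Lipschitz continuous $f$, Nadezhkina and Takahashi [16] used Korpelevich's extragradient step [13] instead:

$$z_n=P_C(x_n-\lambda_nf(x_n)),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(x_n-\lambda_nf(z_n)). \tag{1.4}$$

Both weak convergence theorems assume that $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$. See [14] for generalizations, and [4] for an abstract theory in which the relaxation parameters are again kept away from their extreme values.

The split feasibility problem of Censor and Elfving [5] is to find $x\in C$ with $Ax\in Q$, where $A$ is bounded and linear and $Q$ is closed and convex. It can be solved by Byrne's CQ algorithm [3], and Xu [22] proved weak convergence of an averaged version under a condition of type (1.2). Censor, Gibali and Reich [6] replaced the two constraints by variational inequalities. Tian and Jiang [20] treated the resulting split variational inequality problem by alternating CQ steps and extragradient steps.

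In 2018, Lohawech, Kaewcharoen and Farajzadeh [15] brought these methods together. To find a point of

$$\Gamma=\{x\in\mathrm{VI}(C,f)\cap\mathrm{Fix}(S):Ax\in\mathrm{Fix}(T)\},$$

where $T$ is nonexpansive, they proposed the algorithm

$$\begin{aligned}
y_n&=\mu_nx_n+(1-\mu_n)P_C(x_n-\gamma_nA^*(I-T)Ax_n),\\
z_n&=P_C(y_n-\lambda_nf(y_n)),\\
x_{n+1}&=\alpha_ny_n+(1-\alpha_n)SP_C(y_n-\lambda_nf(z_n)).
\end{aligned}\tag{1.5}$$

Their Theorem 3.1 is stated for arbitrary $\{\mu_n\},\{\alpha_n\}\subset(0,1)$. Its proof uses bounds on the weights, and some restriction is needed, since the iterates can stall if the weights tend to $1$ too fast. For exactly which weights is the theorem true? The natural guess is (1.2) together with $\sum(1-\mu_n)=\infty$.

In this paper, we show that this guess is right in finite dimensions and wrong in general. Call a finite set of consecutive positive integers an *interval*. We prove that (1.5) converges weakly to a point of $\Gamma$ for all the problems and step sizes allowed in [15] if and only if the following three conditions hold:

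- **(C1)** $\sum_n(1-\mu_n)=\infty$;
- **(C2)** $\sum_n(1-\alpha_n)=\infty$;
- **(C3)** there are $L,\delta>0$ such that every interval $I$ with $\sum_{n\in I}(1-\alpha_n)\ge L$ satisfies $\sum_{n\in I}\alpha_n(1-\alpha_n)\ge\delta$.

The conditions allow the two halves of the algorithm to be active at unrelated times. The proof of sufficiency therefore compares weak limits along the trajectory, in the spirit of Opial [17] and of the work of Dye and Reich [7] on unrestricted products.

The harder part is the necessity of (C3). From Genel and Lindenstrauss [9] we take the idea of prescribing a nonexpansive mapping on an orbit and then extending it. Chains of quarter circles are familiar from [11, 12]. In those examples, and in the recent one of [2], it is norm convergence that fails, whereas here weak convergence has to fail.

Finally, we give applications to (1.3), (1.4) and other split problems. To our knowledge, the characterization is new for (1.3) and (1.4) as well.

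## 2 Preliminaries

We use the terminology of [1]. In particular, $f$ is $\nu$-inverse strongly monotone if $\langle fx-fy,x-y\rangle\ge\nu\|fx-fy\|^2$ for all $x,y$.

The data of (1.5) are called *admissible* if they satisfy the following assumptions, which are those of [15]:

- $H_1,H_2$ are real Hilbert spaces, $C\subset H_1$ is closed and convex, and $A:H_1\to H_2$ is a nonzero bounded linear operator;
- $f:C\to H_1$ is monotone and $k$-Lipschitz continuous, and $S:C\to C$ and $T:H_2\to H_2$ are nonexpansive;
- $\{\gamma_n\}\subset[a,b]\subset(0,1/\|A\|^2)$ and $\{\lambda_n\}\subset[c,d]\subset(0,1/k)$;
- $\Gamma\ne\emptyset$ and $x_1\in C$.

For such data, put

$$\Omega=C\cap A^{-1}\mathrm{Fix}(T),\qquad F=\mathrm{VI}(C,f)\cap\mathrm{Fix}(S),\qquad U_\gamma=P_C(I-\gamma A^*(I-T)A).$$

The set $\Gamma=\Omega\cap F$ is closed and convex. We need the following known results.

**Lemma 2.1** ([1, 20]) *For $\gamma\in[a,b]$, the mapping $U_\gamma$ is $\frac{1+\gamma\|A\|^2}{2}$-averaged and $\mathrm{Fix}(U_\gamma)=\Omega$. There is $\kappa>0$, independent of $\gamma$, such that for $x\in C$ and $u\in\Omega$,*

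$$\|U_\gamma x-u\|^2\le\|x-u\|^2-\kappa\max\{\|x-U_\gamma x\|^2,\|Ax-TAx\|^2\}.$$

**Lemma 2.2** ([16]; see also [15, (3.6)]) *Let $y\in C$, $0<\lambda<1/k$, $z=P_C(y-\lambda f(y))$ and $t=P_C(y-\lambda f(z))$. Then $\|t-z\|\le\|y-z\|$, and*

$$\|t-u\|^2\le\|y-u\|^2-(1-\lambda^2k^2)\|y-z\|^2\quad\text{for all }u\in\mathrm{VI}(C,f).$$

**Lemma 2.3** (cf. [8]) *Let $x\in C$, $v\in H_1$ and $R(t)=\|x-P_C(x-tv)\|$. Then $R(s)\le R(t)\le\frac tsR(s)$ for $0<s\le t$.*

Indeed, the monotonicity of the normal cone and the Cauchy–Schwarz inequality give $(R(s)-R(t))(R(s)/s-R(t)/t)\le0$.

**Lemma 2.4** ([16, 17]) *Let $w_i\in C$ and $w_i\rightharpoonup q$. If $W:C\to C$ is nonexpansive and $w_i-Ww_i\to0$, then $Wq=q$. If $w_i-P_C(w_i-cf(w_i))\to0$, then $q\in\mathrm{VI}(C,f)$.*

**Lemma 2.5** ([19, Lemma 3.2]) *If $\{\|x_n-u\|\}$ is nonincreasing for every $u\in\Gamma$, then $P_\Gamma x_n$ converges strongly to some $p\in\Gamma$.*

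In this situation, any weak cluster point $q$ of $\{x_n\}$ that lies in $\Gamma$ equals $p$. To see this, pass to the limit in $\langle x_n-P_\Gamma x_n,q-P_\Gamma x_n\rangle\le0$.

**Theorem 2.6** (Kirszbraun–Valentine [21]) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

A bounded linear operator $B$ is *skew* if $B^*=-B$. Such an operator is monotone, $e^B$ is orthogonal, and

$$\|e^Bx-x\|\le\|Bx\|,\qquad\|e^Bx-x-Bx\|\le\tfrac12\|B^2x\|. \tag{2.1}$$

For orthonormal vectors $e,e'$, put $(e\wedge e')x=\langle x,e\rangle e'-\langle x,e'\rangle e$. This skew operator generates the rotation from $e$ towards $e'$.

## 3 Main results

Throughout, we write $h_n=1-\alpha_n$ and $t_n=P_C(y_n-\lambda_nf(z_n))$. The *mass* of a set $I$ of indices is $h(I)=\sum_{n\in I}h_n$. An index $n$ is *heavy* if $h_n>\frac12$. We begin with sufficiency.

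**Theorem 3.1** *Let $\{\mu_n\},\{\alpha_n\}\subset(0,1)$ satisfy (C1)–(C3). Then, for all admissible data, the sequence $\{x_n\}$ generated by (1.5) converges weakly to $p=\lim_nP_\Gamma x_n\in\Gamma$.*

*Proof* Define Lipschitz continuous functions on $C$ by

$$r(x)=\|x-U_ax\|,\qquad s(x)=\|x-P_C(x-cf(x))\|+\|x-Sx\|.$$

By Lemmas 2.1–2.3 and the identity for the squared norm of a convex combination, there are $\kappa,\kappa'>0$ such that

$$\|y_n-u\|^2\le\|x_n-u\|^2-\kappa(1-\mu_n)r(x_n)^2\quad(u\in\Omega), \tag{3.1}$$

$$\|x_{n+1}-u\|^2\le\|y_n-u\|^2-\kappa h_n\|y_n-z_n\|^2-\alpha_nh_n\|y_n-St_n\|^2\quad(u\in F), \tag{3.2}$$

$$\|y_n-x_n\|\le\kappa'(1-\mu_n)r(x_n),\qquad\|x_{n+1}-y_n\|\le\kappa'h_ns(y_n). \tag{3.3}$$

Hence $p$ exists, and so does $\rho=\lim\|x_n-p\|=\lim\|y_n-p\|$. Since $\|y_n-t_n\|\le2\|y_n-z_n\|$ and $s(y_n)\le3\|y_n-z_n\|+\|y_n-St_n\|$, summing (3.1) and (3.2) gives

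$$\sum_n\big[(1-\mu_n)r(x_n)^2+h_n\|y_n-t_n\|^2+\alpha_nh_ns(y_n)^2\big]<\infty. \tag{3.4}$$

By (C3) and (3.4), for intervals $I$ of mass at least $L$,

$$\min_{n\in I}s(y_n)\to0\quad\text{as }\min I\to\infty. \tag{3.5}$$

We regard $x_1,y_1,x_2,y_2,\dots$ as a single path.

*Step 1: comparison of weak limits.* Let $w_i\rightharpoonup q_1$ and $w_i'\rightharpoonup q_2$ be points of the path whose indices tend to infinity. We claim that $\|q_2-p\|\ge\|q_1-p\|$ in each of the following cases:

(a) $\|w_i'-q_1\|\le\|w_i-q_1\|+o(1)$;

(b) $w_i'-Ww_i\to0$ for some nonexpansive $W$.

In case (a), expanding the squares about $p$ gives $\langle q_2-p,q_1-p\rangle\ge\|q_1-p\|^2$. In case (b),

$$2\rho^2-2\|q_2-p\|^2=\lim_i\lim_j\|w_i'-w_j'\|^2\le\lim_i\lim_j\|w_i-w_j\|^2=2\rho^2-2\|q_1-p\|^2.$$

*Step 2: passage to a point of $F$.* Let $x_{n_i}\rightharpoonup q$. By (C2) and (3.5), there are $m_i\ge n_i$ with $h([n_i,m_i])\le L+1$ and $s(y_{m_i})\to0$. The interval $[n_i,m_i)$ contains at most $2L+2$ heavy indices.

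Cut the path from $x_{n_i}$ to $y_{m_i}$ into the *jumps* $y_n\mapsto x_{n+1}$ with $n$ heavy and the remaining *stretches*. Pass to a subsequence along which the number of pieces is constant, all their endpoints converge weakly, and the weights $\alpha_n$ at the jumps converge. We show that no piece decreases the distance from the weak limit to $p$.

At a jump, $y_n-t_n\to0$ by (3.4). Thus (b) applies with $W=\alpha I+(1-\alpha)S$, where $\alpha$ is the limiting weight.

Within a stretch, each move $y_n\mapsto x_{n+1}$ has $\alpha_n\ge\frac12$. By (3.3), these moves have total length at most

$$\kappa'\sqrt{L+1}\Big(2\sum_{n\ge n_i}\alpha_nh_ns(y_n)^2\Big)^{1/2}=o(1).$$

Let $w_i\rightharpoonup q_1$ be the initial point of the stretch. If $q_1\in\Omega$, then (3.1) shows that (a) applies.

If $q_1\notin\Omega$, Lemma 2.4 gives $\beta>0$ such that $r\ge\beta$ within distance $\beta$ of $w_i$, for all large $i$. A move $x_n\mapsto y_n$ starting in this ball has length at most $\kappa'\beta^{-1}(1-\mu_n)r(x_n)^2$. By (3.4), the length of the stretch up to and including its first exit from the ball is $o(1)$. Thus, for large $i$, there is no exit, and the two endpoints have the same weak limit.

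Consequently $y_{m_i}\rightharpoonup q'$ with $\|q'-p\|\ge\|q-p\|$, and $q'\in F$ by Lemma 2.4.

*Step 3: passage to a point of $\Gamma$.* Choose positive numbers $\beta_i\to0$ with

$$\sum_{n>m_i}(1-\mu_n)r(x_n)^2\le\beta_i^2.$$

By (C1), there is a first index $l_i>m_i$ with $r(x_{l_i})\le\beta_i$. Then (3.3) gives

$$\sum_{m_i<n<l_i}\|y_n-x_n\|\le\kappa'\beta_i. \tag{3.6}$$

By (3.2) and (3.6),

$$\|x_{l_i}-q'\|\le\|y_{m_i}-q'\|+o(1). \tag{3.7}$$

There are $j_i\in[m_i,l_i)$ with $h([j_i,l_i))\le L+1$ and $s(y_{j_i})\to0$. Indeed, take $j_i=m_i$ if $h([m_i,l_i))<L$. Otherwise apply (3.5) to the shortest final subinterval of mass at least $L$.

Let $\ell$ be a Lipschitz constant of $s$. Then $s(x_{n+1})\le(1+\ell\kappa'h_n)s(y_n)$ and $s(y_n)\le s(x_n)+\ell\|y_n-x_n\|$. Using (3.6), we get

$$s(x_{l_i})\le e^{\ell\kappa'(L+1)}\big(s(y_{j_i})+\ell\kappa'\beta_i\big)\to0.$$

Both residuals tend to zero along $\{x_{l_i}\}$, so $x_{l_i}\rightharpoonup p$ by Lemmas 2.4 and 2.5. Now (3.7) and (a) give $q'=p$, and hence $q=p$. Thus $p$ is the only weak cluster point of the bounded sequence $\{x_n\}$. □

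We next construct a divergent example for every $\{\alpha_n\}$ that violates (C3). A large pulse drifts to infinity along a line, more and more slowly. A small pulse starts at the origin, catches up with it, and is diverted into a side branch. Rotations steered by the step sizes then return the small pulse to the origin, and the cycle repeats. Lemma 3.2 provides the motion along the line, and Lemma 3.3 provides the return.

Let $\chi(y)=\frac2{\sqrt3}y^2e^{-y}$ for $y\ge0$ and $\chi(y)=0$ for $y<0$. Put $\Phi(u)=\chi(\cdot-u)\in L^2(\mathbb R)$. Direct integration shows that $\Phi$ is a $C^2$ curve with $\|\Phi\|=\|\Phi''\|=1$ and $\|\Phi'\|\le1$, and that

$$\langle\Phi(u),\Phi(w)\rangle=K(u-w),\qquad K(u)=\big(1+|u|+\tfrac13u^2\big)e^{-|u|}.$$

The function $K$ is $1$-Lipschitz and decreases in $|u|$. Since $16/(3e^2)<1$,

$$K'(-y)=\tfrac13(y+y^2)e^{-y}\ge\tfrac13\chi(y)\max\chi\qquad(y\ge0). \tag{3.8}$$

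Let $1/\varepsilon\ge100$ be an integer so large that

$$\|\chi\mathbf 1_{(v^{-1/2}-1,\infty)}\|\le v^3\quad\text{for }0<v\le\varepsilon. \tag{3.9}$$

For $l\ge1$, put $\varepsilon_l=2^{-l}\varepsilon$ and $\eta_l=\frac14+\varepsilon_l<\frac13$. Consider any speeds $v_l$ with

$$0<v_l\le\varepsilon_l^2,\qquad v_{l+1}\le v_l^3, \tag{3.10}$$

and set $u_0=0$ and $u_l=u_{l-1}+v_l^{-1/2}$.

Let $\sigma_tu$ be the position at time $t$ of a point that starts at $u\ge0$ and moves to the right, with speed $v_l$ on $[u_{l-1},u_l)$. Since the speeds decrease, $\sigma:=\sigma_1$ is nondecreasing and $1$-Lipschitz.

We work in the space

$$H_0=L^2(\mathbb R)\oplus\bigoplus_{l\ge0}L^2(u_l,\infty)\oplus\ell^2.$$

The first summand, which contains $\Phi$, is the *main line*, and $L^2(u_l,\infty)$ is the $l$th *branch*. For $0\le w\le u_l$, let $W_l(w)$ be obtained from $\Phi(w)$ by moving its part on $(u_l,\infty)$ to the $l$th branch. The unit vector $o_l=W_l(u_l)$ lies entirely in that branch. We have $\langle W_l(w),W_l(w')\rangle=K(w-w')$ and

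$$G_l(u,w):=\langle\Phi(u),W_l(w)\rangle=\int_{-\infty}^{u_l}\chi(y-u)\chi(y-w)\,dy.$$

For $l\ge1$ we allow one further parameter value $w=*$, and let $W_l(*)$ be the $l$th unit vector of the summand $\ell^2$. Thus $G_l(u,*)=0$. Finally, put

$$Y_l(w)=\Phi(u_l)+\eta_lW_l(w).$$

For a parameter $w$ of $Y_l$, write $w^+=\min\{\sigma w,u_l\}$, with $*^+=0$.

**Lemma 3.2** *There is a nonexpansive mapping $\Lambda:H_0\to H_0$ such that $\Lambda0=0$ and*

$$\Lambda(\Phi(u)+so_j)=\Phi(\sigma u)+so_j\qquad(u\ge0,\ j\ge0,\ 0\le s\le\eta_{j+1}), \tag{3.11}$$

$$\Lambda Y_l(w)=(1-v_l^2)Y_l(w^+)\qquad(l\ge1,\ w\in[0,u_l]\cup\{*\}). \tag{3.12}$$

*Proof* Let $\mathcal X$ consist of $0$ and the points on the left of (3.11), and let $\mathcal Y_l$ consist of the points $Y_l(w)$. By Theorem 2.6, it suffices to check that the prescription does not increase distances. This also shows that it is well defined.

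Write $x^+$ for the prescribed image of $x$ without the factor $1-v_l^2$, so that $\|x^+\|=\|x\|$. The maps $\sigma$ and $w\mapsto w^+$ are $1$-Lipschitz, and $W_l(*)$ is orthogonal to every other $W_l(w)$. Hence $\langle x^+,y^+\rangle\ge\langle x,y\rangle$ when both points lie in $\mathcal X$, or both lie in the same $\mathcal Y_l$. This settles those pairs.

It remains to consider $x=Y_l(w)$ and $y\in\mathcal X\cup\bigcup_{j>l}\mathcal Y_j$. We first prove that

$$\langle x^+,\Phi(\sigma u)\rangle\ge\langle x,\Phi(u)\rangle-3v_l^3\qquad(u\ge0). \tag{3.13}$$

Here $\langle x,\Phi(u)\rangle=K(u-u_l)+\eta_lG_l(u,w)$. The function $K(\cdot-u_l)$ increases up to $u_l$, and the speed beyond $u_l$ is at most $v_{l+1}$. Therefore

$$K(\sigma u-u_l)\ge K(\sigma_tu-u_l)-v_{l+1}\qquad(0\le t\le1). \tag{3.14}$$

There are three cases.

*Case 1: $w=*$ or $\max\{u,w\}\ge u_l$.* Then $G_l(u,w)=0$, and (3.13) follows from (3.14) and $G_l\ge0$.

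*Case 2: $\min\{u,w\}<u_{l-1}$.* Then $\min\{\sigma u,w^+\}\le u_{l-1}+1$. By (3.9) and $|\sigma w-w^+|\le v_{l+1}$,

$$G_l(\sigma u,w^+)\ge K(\sigma u-w^+)-v_l^3\ge K(u-w)-2v_l^3\ge G_l(u,w)-2v_l^3.$$

Together with (3.14), this gives (3.13).

*Case 3: $u,w\in[u_{l-1},u_l)$.* Put $t_0=\min\{v_l,u_l-\max\{u,w\}\}$. On $[0,t_0]$, the function $t\mapsto K(u+t-u_l)+\eta_lG_l(u+t,w+t)$ has derivative

$$K'(u+t-u_l)-\eta_l\,\chi(u_l-u-t)\,\chi(u_l-w-t),$$

which is nonnegative by (3.8). If $t_0=v_l$, the final value of the function is $\langle x^+,\Phi(\sigma u)\rangle$. Otherwise its final value is $K(u+t_0-u_l)$, and (3.14) applies. This proves (3.13).

Next we show that, for all the remaining pairs,

$$\langle x^+,y^+\rangle\ge\langle x,y\rangle-3v_l^3. \tag{3.15}$$

For $y\in\mathcal X$ this follows from (3.13) and $\langle x^+,o_j\rangle\ge\langle x,o_j\rangle$. The latter holds because $\langle x,o_j\rangle$ equals $\eta_lK(w-u_l)$ when $j=l$ and $w\ne*$, and is zero otherwise.

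Now let $y=Y_j(u)$ with $j>l$. Then $\langle x^+,\Phi(u_j)\rangle=\langle x,\Phi(u_j)\rangle$. If $u=*$, we have $\langle x,W_j(*)\rangle=0\le\langle x^+,W_j(0)\rangle$. If $u\ne*$, then (3.9) gives

$$0\le\langle x,\Phi(u)-W_j(u)\rangle=\int_{u_j}^\infty\chi(t-u_l)\chi(t-u)\,dt\le v_l^3,$$

and the same holds for $x^+$ and $u^+$. Since $|u^+-\sigma u|\le v_l^3$ and $\|x^+\|\le2$, (3.13) yields

$$\langle x^+,W_j(u^+)\rangle\ge\langle x,W_j(u)\rangle-6v_l^3.$$

As $\eta_j<\frac13$, this proves (3.15).

By (3.15), $\|x^+-y^+\|^2\le\|x-y\|^2+6v_l^3$. Replacing $y^+$ by $\Lambda y$ adds at most $4v_{l+1}^2\le v_l^3$ to the left side.

Apart from a possible component along some $o_j$ with $j\ne l$, which is orthogonal to $x^+$, the vector $\Lambda y$ has squared norm at most $1+\eta_{l+1}^2$. Since $\|x^+\|^2=1+\eta_l^2$, it follows that

$$2\langle x^+,x^+-\Lambda y\rangle\ge\eta_l^2-\eta_{l+1}^2\ge\varepsilon_l/4\ge50v_l.$$

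Consequently,

$$\|\Lambda x-\Lambda y\|^2\le\|x-y\|^2+7v_l^3-50v_l^3+2v_l^4\le\|x-y\|^2.\qquad\square$$

In the next lemma and its proof, the constants in $O(\cdot)$ are absolute.

**Lemma 3.3** *Suppose that $\{\alpha_n\}\subset(0,1)$ violates (C3), and let $\varepsilon$ be as above. Then there are a separable Hilbert space $H$, a nonexpansive $V:H\to H$ with $V0=0$, a skew operator $B$ with $\|B\|=O(\varepsilon)$, numbers $\theta_n\in\{0,1\}$ and points $\xi_n\in H$ such that the errors*

$$E_n=\|\xi_{n+1}-\alpha_n\xi_n-h_nVe^{\theta_nB}\xi_n\|+h_n\|B^2\xi_n\|$$

*satisfy $\sum_nE_n=O(\varepsilon)$. Moreover, for some unit vector $e$, both $0$ and $\frac14$ are cluster points of $\{\langle\xi_n,e\rangle\}$.*

*Proof* *Step 1: choice of the intervals and speeds.* Since (C3) fails, there are intervals of arbitrarily large mass on which $\sum\alpha_nh_n$ is arbitrarily small. In particular, $\sum_nh_n=\infty$. These intervals can be taken beyond any given index, because every $\alpha_nh_n$ is positive. They contain arbitrarily many heavy indices, because $\min\{\alpha_n,h_n\}\le2\alpha_nh_n$.

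For the $l$th cycle, put

$$\tau=\varepsilon_l^{-2},\qquad P=\varepsilon_l^{-3},\qquad M=\varepsilon_l^{-4},\qquad N_l=(M+1)P+\rho_l.$$

Here $\rho_l$ is the number of steps $w\mapsto\min\{\sigma w,u_l\}$ needed to go from $0$ to $u_l$. It depends only on $v_1,\dots,v_l$, and $\rho_l\le u_l/v_l+1\le3v_l^{-3/2}$.

We can therefore choose $v_1,J_1,v_2,J_2,\dots$, in this order, so that (3.10) holds and $\mathbb N$ splits into consecutive intervals $I_1,J_1,I_2,J_2,\dots$ with the following properties. The interval $J_l$ contains exactly $N_l$ heavy indices, and

$$h(I_l)\ge v_l^{-3/2},\qquad\sum_{n\in J_l}\min\{\alpha_n,h_n\}\le\varepsilon_l,\qquad v_{l+1}\big(h(I_l)+N_l\big)\le\varepsilon_l. \tag{3.16}$$

Let $\Lambda$ be given by Lemma 3.2 for these speeds.

*Step 2: the operators.* Fix $l$. Since $h(I_l)\ge\tau$, we can split $I_l$ into consecutive intervals $I^1,\dots,I^m$ whose masses $\tau_i$ satisfy

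$$2^{m-i}\tau\le\tau_i\le2^{m-i+2}\tau.$$

To do so, remove from the right the shortest intervals of mass at least $\tau,2\tau,4\tau,\dots$ for as long as possible, and join the remainder to the last one removed. Note that $\tau_1\ge h(I_l)/8\ge1/(8v_l)$.

Adjoin to $H_0$ new orthonormal vectors $e_1,\dots,e_{m-1}$ and $g_0,\dots,g_{(M+1)P-1}$. Put

$$e_0=o_{l-1},\qquad g_{(M+1)P}=W_l(*),\qquad e_m=\sqrt{2/P}\,\sum_{j=1}^{P-1}\sin(\pi j/P)\,g_j.$$

Let $X_l$ be the span of all these vectors. Let $Z$ be the orthogonal operator on $X_l$ that fixes $e_0,\dots,e_{m-1}$ and permutes the $g_j$ cyclically, $g_j\mapsto g_{j+1}$. Then $e_m$ is a unit vector orthogonal to $g_0$, and $\|Ze_m-e_m\|=O(1/P)$.

With $R_i=\frac\pi{2\tau_i}\,e_{i-1}\wedge e_i$, define skew operators on $X_l$ by

$$D=\sum_{m-i\text{ odd}}R_i,\qquad B=\sum_{i=1}^m(-1)^{m-i}R_i+\frac\pi{2M}\sum_{i=1}^M(Z^{iP}e_m)\wedge g_{iP}.$$

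The planes in the last sum are orthogonal to one another and to all the $e_i$. On $X_l$ we have $\|B\|=O(1/\tau)$.

Do this for every $l$, and let $H=H_0\oplus H'$ be the resulting space. The subspaces $X_l$ are orthogonal to one another and to the main line. On their common orthogonal complement, set $B=D=0$ and $Z=I$. Define

$$V=(\Lambda\oplus I)\,Z\,e^D.$$

This mapping is nonexpansive and fixes $0$. The $l$th cycle, which occupies $I_l\cup J_l$, will start at $\Phi(u_{l-1})+\eta_lo_{l-1}$. We show that its errors add up to $O(\varepsilon_l)$.

*Step 3: the interval $I_l$.* For $n\in I^i$, let $\theta_n=1$ if $m-i$ is even and $\theta_n=0$ otherwise. Put $\xi_n=\Phi(w_n)+\zeta_n$, where the initial values $w_n=u_{l-1}$ and $\zeta_n=\eta_le_0$ evolve by

$$w_{n+1}=\min\{w_n+h_nv_l,u_l\},\qquad\zeta_{n+1}=e^{h_nR_i}\zeta_n\qquad(n\in I^i).$$

During $I^i$, the vector $\zeta_n$ turns from $\eta_le_{i-1}$ to $\eta_le_i$. By (3.16), the state after $I_l$ is $\Phi(u_l)+\eta_le_m$.

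For $n\in I^i$ we have $(D+\theta_nB)\zeta_n=R_i\zeta_n$, since the $R_j$ with indices of equal parity act on orthogonal planes. Two applications of $B$ or $D$ to $\zeta_n$ involve only those $R_j$ with $|j-i|\le2$, and these have norm $O(1/\tau_i)$. With $\zeta_n'=\zeta_n+R_i\zeta_n$, (2.1) therefore gives

$$\begin{gathered}
e^De^{\theta_nB}\zeta_n=\zeta_n'+O(\tau_i^{-2}),\qquad B^2\xi_n=O(\tau_i^{-2}),\\
\zeta_{n+1}=\alpha_n\zeta_n+h_n\zeta_n'+O(h_n\tau_i^{-2}).
\end{gathered}$$

Also, $Z\zeta_n'=\zeta_n'$ if $i<m$, and $Z\zeta_n'=\zeta_n'+O(1/P)$ if $i=m$.

The $H_0$-component of $\zeta_n'$ is zero if $i>1$. If $i=1$, it is $\eta_l(\cos\omega t-\omega\sin\omega t)\,o_{l-1}$, where $\omega=\pi/(2\tau_1)$ and $t$ is the mass of the part of $I^1$ before $n$. This coefficient lies in $[-\omega,\eta_l]$, and it is nonnegative when $t\le\tau_1-1$. So (3.11) gives

$$(\Lambda\oplus I)(\Phi(w_n)+\zeta_n')=\Phi(\sigma w_n)+\zeta_n',$$

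except on a set of indices of mass at most $1$. On that set the equality holds up to $O(1/\tau_1)$, because $\Lambda$ is nonexpansive. Adding these estimates, we obtain

$$\sum_{n\in I_l}E_n\le O\Big(\sum_{i=1}^m\frac1{\tau_i}+\frac{\tau_m}P\Big)+\sum_{n\in I_l}\|\Phi(w_{n+1})-\alpha_n\Phi(w_n)-h_n\Phi(\sigma w_n)\|.$$

The first term is $O(\varepsilon_l)$. The second sum has three kinds of terms.

- If $w_n\le u_l-v_l$, the term is at most $h_nv_l^2$, since $\|\Phi''\|=1$. These indices have mass at most $v_l^{-3/2}$.
- If $u_l-v_l<w_n<u_l$, the term is at most $2h_nv_l$. These indices have mass at most $2$.
- If $w_n=u_l$, the term is at most $h_nv_{l+1}$.

By (3.10) and (3.16), the total is $O(\varepsilon_l)$.

*Step 4: the interval $J_l$.* At indices that are not heavy, put $\theta_n=0$ and $\xi_{n+1}=\xi_n$, so that $E_n=O(h_n)$. At heavy indices,

$$E_n\le O(\alpha_n)+\|\xi_{n+1}-Ve^{\theta_nB}\xi_n\|+\|B^2\xi_n\|.$$

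By (3.16), the terms $O(h_n)$ and $O(\alpha_n)$ add up to $O(\varepsilon_l)$. It remains to estimate the last two terms. Number the heavy indices of $J_l$ by $j=0,\dots,N_l-1$.

For $j<(M+1)P$, let the state before the $j$th heavy step be

$$\Phi(u_l)+\eta_lZ^j(\cos\beta_j\,e_m+\sin\beta_j\,g_0),\qquad\beta_j=\frac\pi{2M}\,\#\{1\le i\le M:iP<j\}.$$

Take $\theta_n=1$ exactly when $j\in\{P,2P,\dots,MP\}$. At these steps $e^B$ increases the angle by $\pi/(2M)$, and $e^D$ fixes all these states.

For $j<(M+1)P-1$, the mapping $Ve^{\theta_nB}$ therefore produces the next state, except that $\Phi(u_l)$ is replaced by $\Phi(\sigma u_l)$. This is an error of at most $v_{l+1}$. Moreover, $\|B^2\xi_n\|$ is $O(\tau^{-2})$ for $j<P$, and $O(M^{-2})$ for $P\le j<(M+1)P$. These contributions add up to

$$O\big(N_lv_{l+1}+P/\tau^2+P/M\big)=O(\varepsilon_l).$$

For $j=(M+1)P-1$, the state is $\Phi(u_l)+\eta_lg_j$, and $Z$ maps it to $Y_l(*)$. We take $Y_l(0)$ as the next state. The remaining $\rho_l$ heavy steps are $Y_l(w)\mapsto Y_l(w^+)$, with $\theta_n=0$.

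For $w\ne*$, the projection of $Y_l(w)$ onto $\bigoplus_iX_i$ is a multiple of $o_l$. The lower bound on $\tau_1$ in cycle $l+1$ shows that $Do_l$ and $Bo_l$ are $O(v_{l+1})$. By (3.12), these last $\rho_l+1$ steps contribute

$$O\big((\rho_l+1)(v_l^2+v_{l+1})\big)=O(\varepsilon_l).$$

We arrive at $\Phi(u_l)+\eta_lo_l$. Replacing this point by $\Phi(u_l)+\eta_{l+1}o_l$, the start of the next cycle, costs a further $\varepsilon_l/2$.

Summing over $l$ gives $\sum_nE_n=O(\varepsilon)$. Finally, let $e=\Phi(0)$. At the start of cycle $l$ we have $\langle\xi_n,e\rangle=K(u_{l-1})\to0$, whereas

$$\langle Y_l(0),e\rangle=K(u_l)+\eta_lG_l(0,0)\to\tfrac14.\qquad\square$$

**Theorem 3.4** *Suppose that $\{\alpha_n\}\subset(0,1)$ violates (C3). Let $k>0$ and $0<c<d<1/k$, and take $C=H_1=H_2=\ell^2$ and $A=T=I$. Then there are a skew operator $f$ with $\|f\|\le k$, a nonexpansive $S$ with $S0=0$, step sizes $\lambda_n\in\{c,d\}$ and a point $x_1$ such that the sequence $\{x_n\}$ generated by (1.5) does not converge weakly, although $0\in\Gamma$.*

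*Proof* Apply Lemma 3.3, identify $H$ with $\ell^2$, and put

$$f=-\frac{B}{d-c},\qquad S=Ve^{cf},\qquad\lambda_n=c+\theta_n(d-c),\qquad x_1=\xi_1.$$

For small $\varepsilon$ we have $\|f\|\le k$. Since $y_n=x_n$, the algorithm reads

$$x_{n+1}=\Psi_nx_n,\qquad\Psi_n=\alpha_nI+h_nS(I-\lambda_nf+\lambda_n^2f^2).$$

Because $f$ is skew,

$$\|x-\lambda_nfx+\lambda_n^2f^2x\|^2=\|x\|^2-\lambda_n^2\|fx\|^2+\lambda_n^4\|f^2x\|^2\le\|x\|^2.$$

Thus each $\Psi_n$ is nonexpansive. Furthermore, $Se^{-\lambda_nf}=Ve^{\theta_nB}$, and (2.1) gives

$$\|(I-\lambda_nf+\lambda_n^2f^2)x-e^{-\lambda_nf}x\|\le\frac{3d^2}{2(d-c)^2}\|B^2x\|.$$

It follows that

$$\sup_n\|x_n-\xi_n\|\le\sum_n\|\xi_{n+1}-\Psi_n\xi_n\|\le\frac{3d^2}{2(d-c)^2}\sum_nE_n<\frac1{10}$$

when $\varepsilon$ is small enough. Since $\{\langle\xi_n,e\rangle\}$ clusters at both $0$ and $\frac14$, the sequence $\{\langle x_n,e\rangle\}$ diverges. □

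We can now answer the question raised in the introduction.

**Theorem 3.5** *For $\{\mu_n\},\{\alpha_n\}\subset(0,1)$, the following statements are equivalent:*

(i) *for all admissible data, the sequence $\{x_n\}$ generated by (1.5) converges weakly to a point of $\Gamma$;*

(ii) *conditions (C1), (C2) and (C3) hold.*

*Proof* Theorem 3.1 shows that (ii) implies (i), and Theorem 3.4 shows that (i) implies (C3). For the other two conditions, take $C=H_1=H_2=\mathbb R$, $A=I$, $f=0$, $\gamma_n=\frac12$ and $x_1=1$.

If $S=I$ and $T=0$, then $x_{n+1}=\big(1-\frac12(1-\mu_n)\big)x_n$. If $S=0$ and $T=I$, then $x_{n+1}=\alpha_nx_n$. In both cases $\Gamma=\{0\}$, and convergence to $0$ forces (C1) and (C2), respectively. □

**Remark 3.6** We note the following consequences.

(i) Condition (C3) holds if $\inf_n\alpha_n>0$. Thus $\alpha_n$ may tend to $1$, subject only to (C2).

(ii) Condition (C3) fails whenever $\alpha_n\to0$. For example, $\alpha_n=1/\log(n+2)$ satisfies (1.2) but does not guarantee weak convergence. On the other hand, (C3) allows $\liminf_n\alpha_n=0$, since it holds whenever every second weight equals $\frac12$.

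(iii) No relation between the two sequences is required. The series $\sum_n\min\{1-\mu_n,1-\alpha_n\}$ may even converge.

## 4 Applications

We first apply the main results to the two methods from which (1.5) descends.

**Theorem 4.1** *For $\{\alpha_n\}\subset(0,1)$, consider all Hilbert spaces and all $C$, $f$, nonexpansive $S$ and $x_1\in C$ with $F\ne\emptyset$. The following statements are equivalent:*

(i) *algorithm (1.4) converges weakly to a point of $F$ whenever $f$ is monotone and $k$-Lipschitz continuous and $\{\lambda_n\}\subset[c,d]\subset(0,1/k)$;*

(ii) *algorithm (1.3) converges weakly to a point of $F$ whenever $f$ is $\nu$-inverse strongly monotone and $\{\lambda_n\}\subset[c,d]\subset(0,2\nu)$;*

(iii) *conditions (C2) and (C3) hold.*

*Proof* Algorithm (1.4) is (1.5) with $A=T=I$, and our examples for (C2) and (C3) are of this form. Hence (i) and (iii) are equivalent.

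For (1.3), set $y_n=x_n$ and $t_n=z_n=P_C(x_n-\lambda_nf(x_n))$. The mappings $P_C(I-\lambda_nf)$ are averaged with a uniform constant. So (3.2) and (3.3) remain valid, and the proof of Theorem 3.1 shows that (iii) implies (ii).

Conversely, the example for (C2) is unchanged. If (C3) fails, take $f$ and $S$ as in the proof of Theorem 3.4, with $0<c<d<2\nu$, and run (1.3) with

$$\tilde f=\frac{I-e^{-2\nu f}}{2\nu}.$$

Since $e^{-2\nu f}$ is orthogonal, $\tilde f$ is $\nu$-inverse strongly monotone and $I-\lambda_n\tilde f$ is nonexpansive. By (2.1),

$$\|(I-\lambda_n\tilde f)x-e^{-\lambda_nf}x\|\le\big(d\nu+\tfrac12d^2\big)\|f^2x\|.$$

The rest of that proof now applies. □

With a constant step size, (1.3) is the Krasnoselskii–Mann iteration of a single nonexpansive mapping, so (1.2) suffices. The proof shows that two step sizes, however close to each other, are enough to lose this guarantee.

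The next result concerns split variational inequality problems and split zero point problems.

**Theorem 4.2** *Theorem 3.5 remains true if $T$ is restricted to either of the following classes:*

(i) *$T=P_Q(I-\theta g)$, where $Q\subset H_2$ is nonempty, closed and convex, $g:H_2\to H_2$ is $\nu$-inverse strongly monotone and $0<\theta<2\nu$, so that $\mathrm{Fix}(T)=\mathrm{VI}(Q,g)$;*

(ii) *$T$ is a resolvent of a maximal monotone operator, so that $\mathrm{Fix}(T)$ is the zero set of that operator.*

*Proof* Both classes consist of nonexpansive mappings. Both contain $I=P_{H_2}$ and $0=P_{\{0\}}$, which are the only mappings $T$ used in our examples. □

We close with two settings in which (C3) is not needed.

**Theorem 4.3** *Let $\{\mu_n\},\{\alpha_n\}\subset(0,1)$. Algorithm (1.5) converges to a point of $\Gamma$ for all admissible data with $\dim H_1<\infty$ if and only if (C1) and (1.2) hold.*

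*Proof* The necessity of (C1) was shown above. For (1.2), take $f=0$ and $T=I$, and let $S$ be the rotation of $\mathbb R^2$ through $\pi/2$. Then $\Gamma=\{0\}$ and $\|x_{n+1}\|^2=(1-2\alpha_nh_n)\|x_n\|^2$.

For sufficiency, note that (3.1)–(3.4) hold for all weights. By (1.2) and (3.4), a subsequence $\{y_{m_i}\}$ converges to some $q\in F$. If $q\in\Omega$, then $\|x_n-q\|$ is nonincreasing and $x_n\to q$.

Otherwise $r\ge\beta>0$ on a ball about $q$. The moves $y_n\mapsto x_{n+1}$ do not increase the distance to $q$. By (3.3) and (3.4), the moves $x_n\mapsto y_n$ that start in the ball have summable lengths. So for large $i$, the path from $y_{m_i}$ never leaves the ball. Then $r(x_n)\ge\beta$ for all large $n$, contradicting (C1) and (3.4). □

The second setting is the split minimization problem of [15, Theorem 4.5]. Here $\alpha_n$ may tend to $0$ in any Hilbert space.

**Theorem 4.4** *Let $\phi_1:H_1\to\mathbb R$ and $\phi_2:H_2\to\mathbb R$ be convex and differentiable, with $\nabla\phi_1$ $k$-Lipschitz continuous and $\nabla\phi_2$ $\nu$-inverse strongly monotone. Let $Q\subset H_2$ be nonempty, closed and convex. Consider admissible data with $f=\nabla\phi_1$ and $T=P_Q(I-\theta\nabla\phi_2)$, where $0<\theta<2\nu$, so that*

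$$\Gamma=\{x\in\operatorname{argmin}_C\phi_1\cap\mathrm{Fix}(S):Ax\in\operatorname{argmin}_Q\phi_2\}.$$

*If $\sup_n\mu_n<1$, $\sup_n\alpha_n<1$ and $\sum_n\alpha_n=\infty$, then the sequence $\{x_n\}$ generated by (1.5) converges weakly to $p=\lim_nP_\Gamma x_n$.*

*Proof* Write $X_n\lesssim X_n'$ if $\sum_n\max\{X_n-X_n',0\}<\infty$. Put $u_n=U_{\gamma_n}x_n$ and $v_n=TAx_n$.

By convexity of the squared norm and the bounds on the weights, the nonnegative sequences $\|x_n-p\|^2-\|u_n-p\|^2$ and $\|y_n-p\|^2-\|t_n-p\|^2$ are summable. Hence

$$\langle x_n-u_n,u_n-p\rangle\lesssim0,\qquad\langle y_n-t_n,t_n-p\rangle\lesssim0. \tag{4.1}$$

By Lemmas 2.1 and 2.2, the sequences $x_n-u_n$, $Ax_n-v_n$, $y_n-z_n$ and $y_n-t_n$ are square summable.

A convex function $\phi$ with $\ell$-Lipschitz gradient satisfies

$$\langle\nabla\phi(z),w-t\rangle\le\phi(w)-\phi(t)+\tfrac\ell2\|z-t\|^2.$$

Combining this with the variational characterization of projections, we obtain, for any $w_n\in C$,

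$$\langle y_n-t_n,w_n-t_n\rangle\lesssim\lambda_n\big(\phi_1(w_n)-\phi_1(t_n)\big). \tag{4.2}$$

If also $w_n'\in Q$ and $Aw_n-w_n'$ is square summable, then in the same way

$$\begin{aligned}
\langle x_n-u_n,w_n-u_n\rangle&\le\gamma_n\langle Ax_n-v_n,Aw_n-Au_n\rangle\\
&\lesssim\gamma_n\langle Ax_n-v_n,w_n'-v_n\rangle\\
&\lesssim\gamma_n\theta\big(\phi_2(w_n')-\phi_2(v_n)\big).
\end{aligned}\tag{4.3}$$

Taking $w_n=p$ and $w_n'=Ap$ and using (4.1), we see that the nonnegative sequences $\phi_1(t_n)-\phi_1(p)$ and $\phi_2(v_n)-\phi_2(Ap)$ are summable.

Next take $w_n=t_{n\pm1}$ in (4.2), and $(w_n,w_n')=(u_{n\pm1},v_{n\pm1})$ in (4.3). Since $x_n-y_n=(1-\mu_n)(x_n-u_n)$ and $y_n-u_n$ is square summable, we get

$$\langle y_n-t_n,t_{n\pm1}-t_n\rangle\lesssim0,\qquad\langle x_n-y_n,y_{n\pm1}-y_n\rangle\lesssim0.$$

With $d_n=\|x_{n+1}-x_n\|$ and $D_n=\|t_{n+1}-t_n\|$, expanding the squares gives

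$$D_n^2\lesssim\|y_{n+1}-y_n\|^2\lesssim d_n^2.$$

Put $\pi_n=\|x_{n+1}-St_n\|=\alpha_n\|y_n-St_n\|$. By (3.2), the series $\sum\pi_n^2/\alpha_n$ and $\sum\alpha_nd_n^2$ converge, and hence so does $\sum\alpha_nD_n^2$. By the Cauchy–Schwarz inequality, $\pi_nd_n$ and $\pi_nD_n$ are summable, as is $\pi_n^2$.

Since $S$ is nonexpansive, $d_{n+1}\le\pi_{n+1}+D_n+\pi_n$. Therefore

$$d_{n+1}^2\le2\pi_{n+1}d_{n+1}+(D_n+\pi_n)^2\lesssim d_n^2.$$

So $\{d_n\}$ converges, and its limit is $0$ because $\sum\alpha_n=\infty$ and $\sum\alpha_nd_n^2<\infty$. It follows that $y_n-St_n=(y_n-x_{n+1})/h_n\to0$. Hence $r(x_n)\to0$ and $s(x_n)\to0$, and Lemmas 2.4 and 2.5 give $x_n\rightharpoonup p$. □
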